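# A Short Proof for Incentive-Compatible Online Auctions for Digital Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef, Hildrum and Wu [1] gave an incentive-compatible online auction for digital goods whose expected revenue is within a slowly growing function of $h$ of the optimal fixed price revenue $\mathcal F$, provided that valuations lie in $[1,h]$ and $\mathcal F\ge 9h$. Later work reached a constant factor by methods from online learning. We give a short counting proof of this stronger result. Our auction, a discrete variant of multi-scale multiplicative weights, does not need to know $h$. It has expected revenue at least $\mathcal F/4-2h$ on every valuation sequence in $[1,h]$, and so is $36$-competitive when $\mathcal F\ge 9h$. The proof counts the iterations of one loop in two ways, using only a geometric sum and Bernoulli's inequality. We also give a short proof of the original bound for the weighted buckets auction of [1], under the original hypotheses.

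## 1 Introduction

A seller of a digital good can serve every customer, so the only difficulty is what to charge. When customers arrive one at a time, each must be answered before the next appears. To make truthful bidding safe, the seller should also set each customer's price without looking at that customer's bid. Following Goldberg, Hartline and Wright [5], we measure such a seller against $\mathcal F$, the revenue of the best single price in hindsight.

Bar-Yossef, Hildrum and Wu [1] introduced this online problem. Their main theorem (Theorem 4.4) says that, for valuations in $[1,h]$ with $\mathcal F\ge 9h$ and for every $d\ge1$, their weighted buckets auction $W'_d$ is $O(3^d(\log h)^{1/(d+1)})$-competitive. From it they draw their headline result, an online auction with ratio stated as $O(\exp(\sqrt{\log\log h}))$.

Subsequent work treats each price as an expert. Blum, Kumar, Rudra and Wu [3] used weighted majority to earn a constant fraction of $\mathcal F$ less $O(h\log\log h)$, a loss too large for the hypothesis $\mathcal F\ge 9h$. Blum and Hartline [2] reduced the loss to $O(h)$ and removed the need to know $h$. Theirs is the simplest earlier route to such a bound that we know. It adapts the perturbed leader method of Kalai and Vempala [7]. The analysis of that method has three parts (see [6]): a comparison with a clairvoyant leader, a coupling of that leader with the real one, and a bound on the largest perturbation.

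The work closest to ours is that of Bubeck, Devanur, Huang and Niazadeh [4]. Their multi-scale multiplicative weights algorithm raises the probabilities of successful prices. It then renormalizes by multiplying the probability of price $p$ by $e^{-\lambda/p}$, where $\lambda$ solves an equation. They analyze it as mirror descent with a weighted entropy, and also give a direct proof of their general regret bound in an appendix.

The idea of renormalizing at a rate inversely proportional to the price is theirs, and a constant competitive ratio is not new. Our contribution is the proof. We renormalize in small identical steps and count the steps. Each step is paid for by the auction's revenue, up to a start-up cost of $h$ in total, and a profitable fixed price forces many steps. These two observations are the whole argument. It needs no perturbations, coupling, entropy, prior over prices or general regret theorem, and it handles unknown $h$ at no extra cost.

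Section 2 fixes the model. Section 3.1 gives the auction and its proof, which establish the headline result of [1], under the same hypothesis, with a constant ratio. The remaining subsections are not needed for this. Section 3.2 shows that the same count gives the sharper tradeoff of [2]. Since Theorem 4.4 of [1] concerns a particular auction, Section 3.3 proves it for that auction too.

## 2 Preliminaries

### 2.1 The Model

We use the model of [1]. Bidders $1,\dots,n$ arrive in order, each once, with private valuations $v_i\in[1,h]$. Bidder $i$ bids $b_i$ and faces a price $s_i$. If $b_i\ge s_i$, she receives the good and pays $s_i$, for utility $v_i-s_i$. Otherwise she pays nothing and has utility $0$. An auction is *incentive-compatible* if $b_i=v_i$ maximizes her utility for every history and every outcome of the auction's random choices.

In each auction below, $s_i$ is determined by $b_1,\dots,b_{i-1}$ and by random choices independent of the bids. Bidding $v_i$ then yields $\max\{v_i-s_i,0\}$, and no bid yields more. These auctions are therefore incentive-compatible, and we take $b_i=v_i$ from now on.

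### 2.2 Competitive Analysis

Let $n_p$ be the number of valuations that are at least $p$. The optimal fixed price revenue is $\mathcal F=\max_{p\ge 1} p\,n_p$. We write $R$ for the revenue of the auction under discussion. The auction is *$c$-competitive* on a class of valuation sequences if $E(R)\ge\mathcal F/c$ on each of them. Logarithms are to base $2$ unless marked.

Rounding the optimal price down to a power of two loses no buyer and at most half of each payment. Hence
$$p\,n_p\ \ge\ \mathcal F/2\qquad\text{for some } p\in\{1,2,4,\dots\}\text{ with } p\le h. \tag{2.1}$$

## 3 Randomized Auctions

### 3.1 Double-and-Discount Auction

The auction $A$ keeps a number $x_p$ for each price $p\in\{1,2,4,\dots\}$. Initially all are $0$. For each bidder $i$ it does the following.

1. **Offer.** Set $s_i=p$ with probability $x_p$. Put any leftover probability on the price $1$.
2. **Double.** For each $p\le b_i$, double $x_p$. If $x_p$ was $0$, instead *open* the price by setting $x_p=1/2$.
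3. **Discount.** While $\sum_p x_p>1$, multiply every $x_p$ by $1-\frac1{2p}$.

We call one iteration of the loop in Step 3 a *discount*. The loop makes the next offer well defined. The auction never uses $h$ or $n$, and the numbers $x_p$ are deterministic functions of the bids.

**THEOREM 3.1.** *On every valuation sequence in $[1,h]$, the incentive-compatible online auction $A$ has $E(R)\ge\mathcal F/4-2h$.*

*Proof.* Let $T$ be the total number of discounts. We bound $T$ from both sides.

For the upper bound, follow $Y=\sum_p p\,x_p$, which starts at $0$ and is never negative.

- The doublings for bidder $i$ raise $Y$ by $\sum_{p\le v_i}p\,x_p$, which is at most her expected payment.
- All openings together raise $Y$ by at most $\sum_{p\le h}p/2<h$.
- Each discount lowers $Y$ by $\frac12\sum_p x_p>\frac12$.

So the loop always terminates, and
$$T/2\ \le\ E(R)+h .$$

For the lower bound, take $p$ as in (2.1). The number $x_p$ is opened at $1/2$, doubled $n_p-1$ times, and discounted at most $T$ times. It ends at most $1$. Bernoulli's inequality gives $(1-\frac1{2p})^p\ge\frac12$, so $1\ge 2^{\,n_p-2-T/p}$. Thus
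$$T\ \ge\ p\,n_p-2p\ \ge\ \mathcal F/2-2h .$$

The two bounds give $E(R)\ge T/2-h\ge\mathcal F/4-2h$. ∎

Since $\frac14-\frac29=\frac1{36}$, we obtain the headline result of [1] with a constant in place of its growing ratio.

**COROLLARY 3.1.** *On valuation sequences in $[1,h]$ with $\mathcal F\ge 9h$, auction $A$ is $36$-competitive relative to the optimal fixed price revenue.*

The rate $1/(2p)$ serves both halves of the proof. It cancels the factor $p$ in $Y$, so a discount costs more than $1/2$ whichever prices hold the probability. It also means that undoing one doubling of $x_p$ takes at least $p$ discounts, and $p$ is exactly what the fixed price earned from the bid that caused the doubling.

The discounts need not be carried out one by one. Before Step 2 we have $Y\le h$, and after it $Y<3h$, so each bidder causes fewer than $6h$ discounts. Their number can be found by binary search.

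### 3.2 Finer Prices

The factor $4$ in Theorem 3.1 comes only from the coarseness of doubling. Fix $0<\epsilon\le1$, and put $a=1+\epsilon$ and $\delta=\epsilon/a$. The auction $A_\epsilon$ uses the prices $1,a,a^2,\dots$. It opens a price at $\epsilon^2/2$, multiplies by $a$ instead of doubling, and discounts by $1-\delta/p$. Thus $A_1=A$. The next bound has the form obtained by Blum and Hartline [2].

**THEOREM 3.2.** *For $0<\epsilon\le1$ and every valuation sequence in $[1,h]$, auction $A_\epsilon$ has*
$$E(R)\ \ge\ \frac{\mathcal F}{(1+\epsilon)^2}-O\Big(\frac h\epsilon\log\frac2\epsilon\Big).$$

*Proof.* Define $T$ and $Y$ as before. The multiplications by $a$ raise $Y$ by at most $\epsilon E(R)$ in total. The openings raise it by at most $(\epsilon^2/2)(ah/\epsilon)\le\epsilon h$. Each discount lowers it by more than $\delta$. Hence the loop terminates and $T/a\le E(R)+h$.

Rounding the optimal price down to a power of $a$ gives a price $p\le h$ with $p\,n_p\ge\mathcal F/a$. Since $p\ge1$, Bernoulli's inequality gives $(1-\delta/p)^p\ge1-\delta=1/a$. Therefore $1\ge(\epsilon^2/2)\,a^{\,n_p-1-T/p}$, and so
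$$T\ \ge\ \mathcal F/a-h\big(1+\log_a(2/\epsilon^2)\big).$$
Combine the two bounds on $T$ and use $\ln a\ge\epsilon/2$. ∎

### 3.3 Online Weighted Buckets Auction

We now turn to the auction $W'_d$ of [1]. Let $\ell=\lfloor\log h\rfloor+1$. For $0\le k<\ell$, *bucket* $k$ holds the valuations in $[2^k,2^{k+1})$, and its *weight* is their sum. The auction offers the price $2^k$ with probability proportional to the $d$th power of the weight that bucket $k$ has received from earlier bidders. The first bidder is offered an arbitrary fixed price.

Three ingredients of the proof below come from [1]: replacing the current normalizer by the final one, comparing $\mathcal F$ with the heaviest bucket, and Hölder's inequality. That paper also separates small buckets from large ones and splits each large bucket into early and late halves. We replace these steps with one telescoping sum.

**THEOREM 3.3.** *For every real $d\ge1$, on valuation sequences in $[1,h]$ with $\mathcal F\ge9h$, auction $W'_d$ is $24\cdot3^d\,\ell^{1/(d+1)}$-competitive relative to the optimal fixed price revenue.*

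*Proof.* Let $w_k$ be the final weights, and put $D=\sum_k w_k^d$ and $S=\sum_k w_k^{d+1}$. We account for $S$ one bid at a time.

Suppose a bid $v$ enters a nonempty bucket $k$ of current weight $y$. Then $y\ge2^k>v/2$. Weights only grow, so the bidder's expected payment is at least $2^ky^d/D\ge vy^d/(2D)$. By convexity of $t\mapsto(y+t)^{d+1}$ on $[0,2y]$, her contribution to $S$ is
$$(y+v)^{d+1}-y^{d+1}\ \le\ \frac v{2y}\,(3y)^{d+1}\ =\ 3^{d+1}D\cdot\frac{vy^d}{2D}.$$

The first bids of the buckets, from the top bucket down, are at most $h,h,h/2,h/4,\dots$. Since $d+1\ge2$, they contribute at most $\frac73h^{d+1}$ in total. Summing over all bids gives
$$S\ \le\ 3^{d+1}D\cdot E(R)+\tfrac73h^{d+1}. \tag{3.1}$$

Next, take $p=2^k$ as in (2.1). Bucket $r$ holds at most $w_r/2^r$ bids, so
$$\mathcal F/2\ \le\ p\,n_p\ \le\ \sum_{r\ge k}2^{k-r}w_r\ \le\ 2\max_r w_r\ \le\ 2S^{1/(d+1)} .$$
As $\mathcal F\ge9h$, this gives $S\ge(9h/4)^{d+1}\ge5h^{d+1}$, so the last term of (3.1) is at most $S/2$. Finally, Hölder's inequality gives $D\le\ell^{1/(d+1)}S^{d/(d+1)}$. Hence
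$$E(R)\ \ge\ \frac{S}{2\cdot3^{d+1}D}\ \ge\ \frac{S^{1/(d+1)}}{6\cdot3^{d}\,\ell^{1/(d+1)}}\ \ge\ \frac{\mathcal F}{24\cdot3^d\,\ell^{1/(d+1)}}. \qquad ∎$$

This is Theorem 4.4 of [1] with an explicit constant. Substituting $d=\sqrt{\log\log h}$, as in their Corollary 4.4, gives the ratio $\exp(O(\sqrt{\log\log h}))$ for $W'_d$. That corollary is printed with the $O$ outside the exponential, but the substitution, in their bound as in ours, leaves a constant in the exponent. Auction $A$ meets the ratio under either reading, by Corollary 3.1.

## 4 Future Work

We have chosen the constants for brevity, and have not determined the best ratio attainable when $\mathcal F\ge9h$. We also leave open how far the factor $3^d$ for $W'_d$ can be reduced. Finally, Step 2 of our auction uses the bid itself. It would be interesting to find an equally short count for posted prices [2, 3], where the seller learns only whether each offer was accepted.
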